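# Transportation Distances on Graphs and the Price of Cutting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delon, Rabin and Gousseau showed that optimal transport with a convex cost between two sets of pairwise different points of the circle loses nothing when the circle is opened at a suitable point. We study how far this extends to a finite connected metric graph, which may be cut into any tree after both sets have been seen. For the Monge-Kantorovich distance of order $\lambda>1$, an exact cut always exists if and only if no cycle contains two branch points. On every graph, whatever its edge lengths, the worst-case loss of the best cut is at least $(b-1)^{1-1/\lambda}$, where $b$ is the size of the largest bond. For $2\le\lambda<\infty$ and every graph with a cycle, this is optimal up to a factor depending only on $\lambda$. In particular, the quadratic loss lies between $\sqrt{b-1}$ and $2.31\sqrt b$. For all $1\le\lambda\le\infty$, the worst loss over graphs with $k$ independent cycles lies between $(k+1)^{1-1/\lambda}$ and $18(k+1)^{1-1/\lambda}$.

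## 1 Introduction

On the real line, optimal transport for a convex cost is solved by sorting [Vil03]. A standard way to handle a space with cycles is therefore to remove the cycles first. For the circle and the linear cost, this goes back to Werman *et al.* [WPMK86] and to Cabrelli and Molter [CM95]. Delon, Rabin and Gousseau [DRG09] proved that it works for every increasing convex function of the distance: given two sets of pairwise different points, some optimal matching leaves a point of the circle uncrossed. A continuous counterpart is given in [DSS10].

The circle is the simplest metric graph with a cycle, and transport with superlinear costs is also studied on general networks [BFMP26, BM26]. There, cutting means passing to a spanning tree. For the linear cost nothing is lost. Montrucchio and Pistone [MP19] show that the distance on a graph is the minimum of the distances on its spanning trees, and this minimization is studied further in [BF26, CR26]. Cutting is thus exact for all convex costs on the circle, and for the linear cost on all graphs.

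To our knowledge, the remaining cases have not been settled. The closest result concerns electrical flows, which describe quadratic transport between infinitely close distributions. Gupta *et al.* [GKMN19] show that a graph with $k$ independent cycles carries a tree-supported flow whose energy is at most $k+1$ times the minimal one. They also note that parallel paths force a gap of this order. Their upper bound does not apply to transportation costs, which depend on whole trajectories and not only on the net flow through each edge.

The goal of this paper is to measure what cutting costs for the Monge-Kantorovich distance of order $\lambda$. We first give a lower bound that holds on every metric graph. We then characterize the graphs to which the cut theorem of [DRG09] extends. Finally, we prove that the lower bound has the right order, graph by graph for each fixed $2\le\lambda<\infty$, and in terms of the number of cycles for all $\lambda$.

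***Outline.*** Section 2 states the results and sketches their proofs. Section 3 works out three examples. Section 4 discusses the scope of the bounds and the cases left open. Complete proofs are in Appendix A.

## 2 The Monge-Kantorovich transportation problem on a cut graph

### 2.1 Definitions

A *metric graph* $X$ is a finite connected graph whose edges are segments of positive length, with its geodesic distance $d$. We subdivide edges freely, and assume in particular that no edge joins a vertex to itself. A *branch point* is a vertex of degree at least 3. We use two parameters, which depend neither on the lengths nor on the subdivision:

- $k=|E|-|V|+1$ is the number of independent cycles;
- $b$ is the largest size of a *bond*, that is, of the set of edges joining the two parts of a partition of $V$ into two connected sets.

One always has $b\le k+1$. For the circle, $k=1$ and $b=2$.

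Let $f$ and $g$ be finitely supported probability distributions on $X$. For a nondecreasing function $h$, let $\mathrm{MK}_h(f,g)$ be the optimal transportation cost for the ground cost $h(d(x,y))$. For $h(t)=t^\lambda$ with $\lambda\ge1$, its $\lambda$-th root is the distance $\mathrm{MK}_\lambda(f,g)$. The limit $\mathrm{MK}_\infty$ is the smallest possible value of the longest displacement.

A *cut* $S$ is obtained by choosing a spanning tree and one interior point, outside the supports of $f$ and $g$, in each of the $k$ other edges. Opening $X$ at these points gives a metric tree $X_S$, with distance $d_S\ge d$. Each point of $S$ becomes two leaves, which we call *ends*. Costs computed in $X_S$ are written $\mathrm{MK}^S$. For given $f$ and $g$, they take finitely many values as $S$ varies.

Following the setting of [DRG09], call $(f,g)$ *simple* if
$$f=\frac1P\sum_{i=1}^P\delta_{x_i},\qquad g=\frac1P\sum_{i=1}^P\delta_{y_i},$$
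where the *sources* $x_i$ and the *sinks* $y_i$ are $2P$ different points. The *price of cutting* is
$$\rho_\lambda(X)=\sup_{(f,g)\text{ simple}}\ \min_S\ \frac{\mathrm{MK}^S_\lambda(f,g)}{\mathrm{MK}_\lambda(f,g)}.\tag{1}$$
The results recalled above read $\rho_\lambda(S^1)=1$ and $\rho_1(X)=1$.

### 2.2 A lower bound on every graph

**Theorem 1.** *Let $1<\lambda\le\infty$ and let $X$ be a metric graph.*

1. *One has $\rho_\lambda(X)\ge(b-1)^{1-1/\lambda}$.*
2. *If some cycle of $X$ contains two branch points, then $\rho_\lambda(X)\ge2^{1-1/\lambda}$.*
3. *If $X$ consists of two vertices joined by $k+1$ edges, with a pendant edge at each of these vertices, then $\rho_\lambda(X)\ge(k+1)^{1-1/\lambda}$.*

***Idea of the proof.*** We realize the parallel paths of electrical networks by point sets. A group of sources is joined to a group of sinks by $M$ routes. Along each route we place pairs made of a source and a sink, which act as relays and let the mass advance by short steps. The relays are so dense outside the bond that only the bond contributes to the cost. In a tree, almost all the mass must follow a single route, where the steps become $M$ times longer.

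### 2.3 Graphs on which cutting is exact

**Theorem 2.** *Assume that every cycle of $X$ contains at most one branch point. Then, for every nondecreasing $h$ and every simple pair $(f,g)$, some cut satisfies $\mathrm{MK}_h^S(f,g)=\mathrm{MK}_h(f,g)$.*

These graphs are the circle and the trees with loops attached. By Theorem 1, for each $\lambda>1$ they are exactly the graphs with $\rho_\lambda(X)=1$. Observe that $h$ need not be convex. On the circle, convexity is only needed to solve the problem by sorting once the cut is made.

***Idea of the proof.*** As in [DRG09], geodesics that cover a loop can be chosen with a common direction, and a cyclic exchange shortens them. Here some of them may enter or leave the loop. We compare two exchanges, and show that one of them lengthens no geodesic.

### 2.4 Upper bounds

#### 2.4.1 Powers of the distance

**Theorem 3.** *Let $f$ and $g$ be finitely supported probability distributions on a metric graph $X$. If $2\le\lambda<\infty$, then*
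$$\min_S\mathrm{MK}^S_\lambda(f,g)\le\frac{2\lambda}{(\lambda+1)^{1/\lambda}}\;b^{1-1/\lambda}\,\mathrm{MK}_\lambda(f,g).\tag{2}$$
*If $1<\lambda<2$, then $\min_S\mathrm{MK}^S_\lambda(f,g)\le5\sqrt b\,\mathrm{MK}_\lambda(f,g)$.*

With Theorem 1, this gives for every metric graph
$$\sqrt{b-1}\le\rho_2(X)\le\frac4{\sqrt3}\sqrt b.\tag{3}$$

***Idea of the proof.*** We spread the mass carried by each optimal geodesic uniformly along it. The resulting density defines resistances on $X$. We draw a random spanning tree weighted by these resistances, and reroute along it the two flows that lead from $f$ and from $g$ to the spread measure. An inequality of Peyre [Pey18] turns the energies of these flows back into transportation costs.

#### 2.4.2 Convex functions of the distance

**Theorem 4.** *Let $h:[0,\infty)\to[0,\infty)$ be convex and nondecreasing, with $h(0)=0$. Put $n=12(k+1)$ and $h_n(t)=n\,h(t/n)$. For all finitely supported probability distributions $f$ and $g$ on $X$, some cut satisfies*
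$$\mathrm{MK}^S_{h_n}(f,g)\le18\,\mathrm{MK}_h(f,g).\tag{4}$$

For $h(t)=t^\lambda$ we have $h_n=n^{1-\lambda}h$. The loss is then at most $18^{1/\lambda}(12(k+1))^{1-1/\lambda}$, and this bound passes to the limit $\lambda=\infty$. With the third part of Theorem 1, we obtain for all $1\le\lambda\le\infty$
$$(k+1)^{1-1/\lambda}\le\sup_{X\text{ with }k\text{ independent cycles}}\rho_\lambda(X)\le18\,(k+1)^{1-1/\lambda}.\tag{5}$$

***Idea of the proof.*** Carathéodory's theorem gives a tree whose flow exceeds the original traffic by a factor $O(k)$ at worst, and $O(1)$ on average. The original geodesics can serve as relays for this flow, unless the cut breaks them. To handle the broken ones, we let a dual potential evolve for a time $n$. Each of its level sets passes each end at most once. We discard the times close to these passages and average over the others.

## 3 Three examples

***A circle with two whiskers.*** Take a circle of length 4, with very short pendant edges at two opposite points $u$ and $v$. Put two sources on the whisker at $u$ and two sinks on the whisker at $v$. At the middle of each of the two arcs, put a source and, slightly closer to $v$, a sink. Neglecting the small lengths, four steps of length 1 match these eight points, so $\sum d^2\le4$.

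A cut that separates neither middle pair leaves steps $0,1,1,2$, of total cost 6. A cut inside a middle pair leaves four steps of length 2, of total cost 16. On the bare circle one would cut between the two sources at $u$, and the whiskers prevent this.

***The square grid.*** The vertices of the $N\times N$ grid split into two interlocking combs, each of which induces a tree. Hence $b=k+1=(N-1)^2+1$. For the corresponding metric graph and all $1\le\lambda\le\infty$,
$$(N-1)^{2-2/\lambda}\le\rho_\lambda\le18\big((N-1)^2+1\big)^{1-1/\lambda}.$$

***A chain of circles.*** Glue $k\ge3$ circles in a row, at distinct points. Then $b=2$, and $\sqrt2\le\rho_2<3.27$ however large $k$ is.

## 4 When can a graph be replaced by a tree?

Fix $1<\lambda<\infty$. By Theorems 1 and 3, cutting gives a constant-factor approximation on a family of graphs if and only if their bonds have bounded size. Planarity and bounded degree do not suffice, as the grid shows. Since (1) already takes the best cut for each pair, no rule for selecting spanning trees can avoid this loss.

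The lower bounds use many points, placed along the edges. They concern trees obtained by cutting $X$, and not arbitrary tree metrics. The upper bounds build the cut from an optimal plan, so they are existence results and not faster algorithms.

We do not determine the order of $\rho_\lambda(X)$ for every individual graph when $1<\lambda<2$ or $\lambda=\infty$. In these ranges our bounds match when $b$ is comparable to $k$ and, for $\lambda<2$, when $b$ is bounded.

## 5 Conclusion

For $\lambda>1$, the cut theorem of [DRG09] extends to trees with loops and to no other graph. Beyond this class, the loss has order $b^{1-1/\lambda}$ for each fixed $2\le\lambda<\infty$. Its worst value over graphs with $k$ independent cycles has order $(k+1)^{1-1/\lambda}$, uniformly in $\lambda$. We do not know whether the constant 18 in (5) can be replaced by 1.

## A Appendix: Proofs of Theorems 1 to 4

### A.1 Introduction

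#### A.1.1 Paths and flows

Orient the edges of $X$, and write $dz$ for the length measure. A *flow* is a bounded measurable function $J$ on the edges. It *carries $\mu$ to $\nu$* if
$$\int\psi\,d(\nu-\mu)=\int\psi'J\,dz\quad\text{for every Lipschitz function }\psi.$$
Suppose moreover that $J$ is continuous and zero at the points of a cut $S$, and that $\mu$ and $\nu$ have no atoms there. Then $J$ also carries $\mu$ to $\nu$ on $X_S$. To see this, interpolate a Lipschitz function on $X_S$ affinely across the $\varepsilon$-neighborhood of $S$, and let $\varepsilon\to0$.

We describe a transport plan as a finite family of geodesics $\gamma$, going from $x_\gamma$ to $y_\gamma$, with masses $m_\gamma$ and lengths $\ell_\gamma$. Let $\chi_\gamma$ be equal to $\pm1$ on $\gamma$, according to its direction, and to $0$ elsewhere. Then $\sum m_\gamma\chi_\gamma$ carries $f$ to $g$.

#### A.1.2 Potentials

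We use the Hopf-Lax evolution of a dual potential, a standard tool in transport inequalities [BGL01, Vil03]. Let $h$ be as in Theorem 4 and let $S$ be a cut. For $\varphi:\operatorname{supp}f\to[0,\infty)$, $s>0$ and $z\in X_S$, put
$$\varphi_s(z)=\min_{x\in\operatorname{supp}f}\big\{\varphi(x)+s\,h(d_S(x,z)/s)\big\}.$$
This function is nonnegative and locally Lipschitz in $(s,z)$, and $\varphi_s\le\varphi$ on $\operatorname{supp}f$. The convexity of $h$ gives
$$\varphi_{s+t}(z')\le\varphi_s(z)+t\,h(d_S(z,z')/t)\qquad(s,t>0).\tag{6}$$
In particular, $\varphi_s(z)$ is nonincreasing in $s$. Taking $z'=z\pm vt$ and $t\to0$, we get for almost every $(s,z)$
$$v\,|\partial_z\varphi_s(z)|\le h(v)+|\partial_s\varphi_s(z)|\qquad\text{for all }v\ge0.\tag{7}$$
By Kantorovich duality [Vil03, Theorem 1.3], the optimal cost between $f$ and a probability measure $\nu$ on $X_S$, for the ground cost $t\,h(d_S/t)$, is
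$$\sup_\varphi\Big(\int\varphi_t\,d\nu-\int\varphi\,df\Big).\tag{8}$$

### A.2 Preliminary results

The first proposition contains the construction behind Theorem 1.

**Proposition 1.** *Let $R_1,\dots,R_M$ be simple paths of $X$ from a point $p$ to a point $p'$, with union $Y$. Assume that:*

- *$p$ and $p'$ are leaves of $Y$;*
- *there are segments $I_i\subset R_i$ of a common length $L>0$, with $I_i\cap R_j=\emptyset$ for $j\ne i$, such that every path of $Y$ from $p$ to $p'$ contains one of them.*

*Then $\rho_\lambda(X)\ge M^{1-1/\lambda}$ for $1<\lambda\le\infty$.*

*Proof.* We may assume $M\ge2$. Subdivide $X$ so that $Y$ is a subgraph and the $I_i$ are unions of edges. Fix an integer $q>k+1$, and a number $\varepsilon>0$ smaller than $L/2$ and than every edge length. Let $N$ be a large integer. We omit the factor $1/P$ from all costs, since it cancels in (1).

*The points.* On $R_i$, mark the midpoints of the $N$ equal parts of $I_i$. Add marks that divide the rest of $R_i$ into pieces of length at most $N^{-2}$. After an arbitrarily small perturbation, all marks of all routes are distinct and none is a vertex.

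Put a source and a sink, called *twins*, at each mark. Put a group of $qM$ sources at $p$ and a group of $qM$ sinks at $p'$. Now move the points within $Y$ so that they become pairwise different. We keep twins adjacent, and keep each group on its pendant edge, closer to the leaf than any other point. These displacements are taken small enough to be negligible in the estimates below.

*The cost in $X$.* Assign $q$ points of each group to each route. On $R_i$, match the sources and sinks of this route in order. The marks divide $R_i$ into $N+1$ gaps of length at most $L/N$, and other gaps of length at most $N^{-2}$. Each matched pair spans at most $q$ gaps, and each gap is spanned by $q$ pairs. For finite $\lambda$, convexity bounds the total cost by
$$Mq^\lambda\Big[(N+1)(L/N)^\lambda+O(N^{-2(\lambda-1)})\Big]=(1+o(1))\,M(qL)^\lambda N^{1-\lambda}.\tag{9}$$
The longest step is at most $(1+o(1))\,qL/N$.

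*The cost in $X_S$.* Put $Q=qM-k-1$. We claim that, for large $N$, every matching in every $X_S$ satisfies
$$\sum_\gamma\ell_\gamma^\lambda\ge\big(Q(L-2\varepsilon)\big)^\lambda N^{1-\lambda},\qquad\max_\gamma\ell_\gamma\ge Q(L-2\varepsilon)/N.\tag{10}$$
Both right-hand sides tend to $0$, so we may assume that all geodesics are shorter than $\varepsilon$. They then stay in $Y$, because leaving $Y$ requires crossing a whole edge. Hence every component of $Y\setminus S$ has as many sources as sinks.

No point of $S$ splits the group at $p$, since this would leave a component with sources and no sinks. The same holds at $p'$. Each point of $S$ separates at most one pair of twins, so twins contribute at most $k$ to the imbalance of any component. As $qM>k$, the two groups lie in the same component $K$.

This component is a tree, and the path in it between the two groups contains some $I_i$. For almost every $z\in I_i$, the part of $K\setminus\{z\}$ containing the group of sources has at least $Q$ more sources than sinks. At least $Q$ geodesics therefore pass through $z$.

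Consider the part of $I_i$ at distance more than $\varepsilon$ from its endpoints. A geodesic meeting it starts in $I_i$, so there are at most $N$ such geodesics. Their total length is at least $Q(L-2\varepsilon)$, and Hölder's inequality gives (10).

Comparing (9) with (10) and letting $N\to\infty$, we obtain
$$\rho_\lambda(X)\ge\frac Qq\Big(1-\frac{2\varepsilon}L\Big)M^{-1/\lambda}.$$
It remains to let $\varepsilon\to0$ and $q\to\infty$. $\square$

The next two lemmas serve for Theorem 3. The first is the version on a tree of an inequality of Peyre [Pey18] for $\lambda=2$; see [Led17] for other exponents. We include a proof for our setting.

**Lemma 1.** *Let $1<\lambda<\infty$. Let $\nu$ be a probability measure on $X_S$ with $\nu\ge a\,dz$, where $a$ is positive and piecewise constant. If a flow $A$ carries the finitely supported distribution $f$ to $\nu$ on $X_S$, then*
$$\mathrm{MK}^S_\lambda(f,\nu)\le\lambda\Big(\int|A|^\lambda a^{1-\lambda}\,dz\Big)^{1/\lambda}.$$

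*Proof.* Take $h(t)=t^\lambda$, $\mu_s=(1-s^\lambda)f+s^\lambda\nu$ and $u(s)=\int\varphi_s\,d\mu_s$. The function $u$ is locally Lipschitz on $(0,1]$. Since $\varphi_s$ is nonincreasing in $s$ and $\mu_s\ge s^\lambda a\,dz$, for almost every $s$
$$u'(s)\le\int s^\lambda a\Big(\frac{\lambda|A|}{sa}\,|\partial_z\varphi_s|-|\partial_s\varphi_s|\Big)dz\le\lambda^\lambda\int|A|^\lambda a^{1-\lambda}\,dz,$$
where the second inequality is (7). As $s\to0$, we have $\varphi_s=O(s^{1-\lambda})$ uniformly, and $\varphi_s\le\varphi$ on $\operatorname{supp}f$. Thus $\limsup_{s\to0}u(s)\le\int\varphi\,df$. Since $u(1)=\int\varphi_1\,d\nu$, the lemma follows from (8). $\square$

For $\xi\in\mathbb R^E$ and a spanning tree $T$, let $\xi^T$ be the unique vector that is supported on $T$ and has the same divergence as $\xi$ at every vertex.

**Lemma 2.** *Let $r_e>0$ for $e\in E$. Draw a spanning tree with probability $\mathbb P(T)=Z^{-1}\prod_{e\in T}r_e^{-1}$, where $Z$ is the normalizing constant. For $2\le\lambda<\infty$ and every $\xi\in\mathbb R^E$,*
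$$\mathbb E\sum_er_e|\xi^T_e|^\lambda\le b^{\lambda-1}\sum_er_e|\xi_e|^\lambda.$$

For $\lambda=2$, this replaces the factor $k+1$ of [GKMN19] by $b$. The proof uses Kirchhoff's averaging of tree flows (see [LP16]). The interpolation step follows an idea used by Dan *et al.* [DWZ+19] for column subset selection.

*Proof.* Let $F$ range over the spanning forests with two components, and let $U_F$ be one of the two components. For an edge $e$ from $e^-$ to $e^+$, put $\epsilon_F(e)=\mathbf 1_{U_F}(e^+)-\mathbf 1_{U_F}(e^-)$. The edges with $\epsilon_F(e)\ne0$ form a bond $\partial F$. Define
$$\pi(F)=Z^{-1}\prod_{e\in F}r_e^{-1},\qquad\Lambda\xi(F)=\sum_e\epsilon_F(e)\,\xi_e.$$
The function $\Lambda\xi$ depends only on the divergence of $\xi$.

The relation $T=F\cup\{e\}$ is a bijection between the pairs $(T,e)$ with $e\in T$ and the pairs $(F,e)$ with $e\in\partial F$. Under it, $\mathbb P(T)\,r_e=\pi(F)$ and $\xi^T_e=\epsilon_F(e)\Lambda\xi(F)$. Therefore
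$$\mathbb E\sum_er_e|\xi_e^T|^\lambda=\sum_F\pi(F)\,|\partial F|\,|\Lambda\xi(F)|^\lambda\le b\sum_F\pi(F)\,|\Lambda\xi(F)|^\lambda.\tag{11}$$

Let $\zeta=\mathbb E\,\xi^T$. The same bijection gives $r_e\zeta_e=\sum_F\pi(F)\epsilon_F(e)\Lambda\xi(F)$. Since $\Lambda\zeta=\Lambda\xi$,
$$\sum_er_e\zeta_e^2=\sum_F\pi(F)\,\Lambda\xi(F)^2=\sum_er_e\zeta_e\xi_e.$$
By Cauchy-Schwarz, this common value is at most $\sum r_e\xi_e^2$. So $\Lambda$ has norm at most $1$ from $\ell^2(r)$ to $\ell^2(\pi)$. It has norm at most $b$ from $\ell^\infty$ to $\ell^\infty$, and both bounds hold for complex vectors. By the Riesz-Thorin theorem, its norm from $\ell^\lambda(r)$ to $\ell^\lambda(\pi)$ is at most $b^{1-2/\lambda}$. Inserting this in (11) proves the lemma. $\square$

### A.3 Proof of Theorem 1

For the first part, we may assume $b\ge2$. Let $e_1,\dots,e_b$ be a bond between the connected sets $U$ and $U'$, and fix a spanning tree in each of these sets. Let $p$ and $p'$ lie on $e_b$, at one third and two thirds of the way from $U$ to $U'$. For $i\le b-1$, let $R_i$ go from $p$ back to $U$, follow the tree of $U$, cross $e_i$, follow the tree of $U'$, and reach $p'$ along $e_b$. Proposition 1 applies with $M=b-1$ and with segments $I_i$ interior to the edges $e_i$.

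For the second part, let $u$ and $v$ be two branch points of a cycle. Take $p$ near $u$ and $p'$ near $v$, on edges outside the cycle. The two arcs from $u$ to $v$ give $M=2$ routes.

For the third part, take for $p$ and $p'$ the two leaves. This gives $M=k+1$ routes. $\square$

### A.4 Proof of Theorem 2

By Birkhoff's theorem, some optimal plan is a matching. Among optimal matchings, choose one of least total length, and fix its geodesics. Since $h$ is nondecreasing, no rematching can shorten one of the lengths while increasing none.

Each cycle of $X$ is a loop that meets the rest of $X$ only at a base point $v$ (an arbitrary point if $X$ is a circle). It suffices to find on each loop an open interval that no geodesic meets.

Identify the loop minus $v$ with $(0,L)$. Call *pieces* the components of the intersections of the geodesics with $(0,L)$. They are oriented, relatively closed intervals of length at most $L/2$. Suppose that they cover $(0,L)$, and take a minimal subcover. Its pieces have endpoints $\alpha_j<\beta_j$, with
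$$0=\alpha_1<\dots<\alpha_r,\qquad\beta_1<\dots<\beta_r=L,\qquad\alpha_{j+1}<\beta_j.$$
The last inequality is strict because the sources and sinks are pairwise different. It follows that $r\ge3$, and that consecutive pieces belong to different geodesics.

If two consecutive pieces had opposite directions, then $\alpha_{j+1}$ and $\beta_j$ would be two sinks or two sources. Exchanging them would shorten both geodesics. So all the pieces have the same direction, say increasing.

Let piece $j$ belong to the geodesic from $x_j$ to $y_j$. Then $x_j=\alpha_j$ for $j\ge2$, and $y_j=\beta_j$ for $j\le r-1$. These geodesics are distinct, except that the first and the last may coincide. Moreover,
$$d(x_1,y_1)=d(x_1,v)+\beta_1,\qquad d(x_r,y_r)=L-\alpha_r+d(v,y_r).$$

- If $\alpha_2\le L-\alpha_r$, send $x_2$ to $y_r$, and $x_{j+1}$ to $y_j$ for $2\le j\le r-1$. The length arriving at $y_r$ does not increase, and the lengths arriving at $y_2,\dots,y_{r-1}$ decrease.
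- If $L-\beta_{r-1}\le\beta_1$, send $x_1$ to $y_{r-1}$, and $x_{j+1}$ to $y_j$ for $1\le j\le r-2$. The length leaving $x_1$ does not increase, and the lengths leaving $x_2,\dots,x_{r-1}$ decrease.

Both cases contradict the choice of the matching. Hence
$$\beta_1>\alpha_2>L-\alpha_r>L-\beta_{r-1}>\beta_1,$$
which is absurd. $\square$

### A.5 Proof of Theorem 3

Make the support points vertices, and fix an optimal plan. Let $\nu$ be the sum of the uniform probability measures on the geodesics $\gamma$, weighted by $m_\gamma$. Geodesics of length $0$ give atoms of $\nu$ and are omitted from the following sums. With $t_\gamma(z)=d(x_\gamma,z)/\ell_\gamma$, put
$$a=\sum_\gamma\frac{m_\gamma}{\ell_\gamma}|\chi_\gamma|,\qquad A=\sum_\gamma m_\gamma(1-t_\gamma)\chi_\gamma,\qquad B=-\sum_\gamma m_\gamma t_\gamma\chi_\gamma.$$
Then $\nu\ge a\,dz$, the flow $A$ carries $f$ to $\nu$, and $B$ carries $g$ to $\nu$. The function $(A,a)\mapsto|A|^\lambda a^{1-\lambda}$, taken to be $0$ at $(0,0)$, is convex and 1-homogeneous, hence subadditive. Thus
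$$\int|A|^\lambda a^{1-\lambda}dz\le H^\lambda,\qquad\int|B|^\lambda a^{1-\lambda}dz\le H^\lambda,\qquad H:=\frac{\mathrm{MK}_\lambda(f,g)}{(\lambda+1)^{1/\lambda}}.\tag{12}$$

We first make $a$ positive. Let $\nu_0$ be the normalized length measure, with density $a_0$. Let $A_0$ and $B_0$ be flows, affine on each edge, that carry $f$ and $g$ to $\nu_0$. Replace $(\nu,a,A,B)$ by $(1-\varepsilon)(\nu,a,A,B)+\varepsilon(\nu_0,a_0,A_0,B_0)$. By convexity, (12) holds with a number $H_\varepsilon$ that tends to $H$ as $\varepsilon\to0$. On each edge, $a$ is now a positive constant, and $A$ and $B$ are affine.

Keep $\varepsilon$ fixed and subdivide $X$ into edges of length at most $\delta$. Let $\bar A,\bar B\in\mathbb R^E$ be the values of $A$ and $B$ at the midpoints. Put $r_e=|e|\,a_e^{1-\lambda}$ and $\|\xi\|=(\sum r_e|\xi_e|^\lambda)^{1/\lambda}$. By Jensen's inequality, $\|\bar A\|\le H_\varepsilon$ and $\|\bar B\|\le H_\varepsilon$.

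Given a spanning tree $T$, let $S$ consist of the midpoints of the other edges. The flow $A-\bar A+\bar A^T$ carries $f$ to $\nu$ and vanishes on $S$, so it does the same on $X_S$. This also holds for $B$ and $g$. Lemma 1 and the triangle inequality give, uniformly in $T$,
$$\mathrm{MK}^S_\lambda(f,g)\le\lambda\big(\|\bar A^T\|+\|\bar B^T\|\big)+O(\delta).\tag{13}$$

If $\lambda\ge2$, Lemma 2 bounds the expectation of the right-hand side by $2\lambda b^{1-1/\lambda}H_\varepsilon+O(\delta)$. Letting $\delta\to0$ and then $\varepsilon\to0$ gives (2).

If $\lambda<2$, put $\tau_e=|\bar A_e|+|\bar B_e|+\delta$ and $r'_e=r_e\tau_e^{\lambda-2}$. Hölder's inequality gives
$$\|\xi\|\le\Big(\sum_er'_e\xi_e^2\Big)^{1/2}\|\tau\|^{1-\lambda/2}.$$
Apply Lemma 2 with exponent $2$ and resistances $r'$. Since $\sum r'_e\bar A_e^2\le\|\tau\|^\lambda$, we get $\mathbb E\|\bar A^T\|\le\sqrt b\,\|\tau\|$, and likewise for $\bar B$. As $\|\tau\|\le2H_\varepsilon+O(\delta)$, inequality (13) yields the factor $4\lambda(\lambda+1)^{-1/\lambda}\sqrt b$. This is at most $(8/\sqrt3)\sqrt b<5\sqrt b$. $\square$

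### A.6 Proof of Theorem 4

Make the support points vertices, and fix an optimal plan for $h$. Let $w=\sum m_\gamma|\chi_\gamma|$ be its traffic, and put
$$c_e=|e|\sum_{\gamma\supset e}m_\gamma\frac{h(\ell_\gamma)}{\ell_\gamma},\qquad\text{so that}\quad\sum_ec_e=\mathrm{MK}_h(f,g).$$

***Choice of the cut.*** Orient the edges so that $J=\sum m_\gamma\chi_\gamma$ is nonnegative. Subtract flows around directed cycles until the support of $J$ contains no directed cycle. Then $0\le J\le w$, and $J$ still carries $f$ to $g$.

Consider the nonnegative flows that are constant on edges, carry $f$ to $g$, and vanish where $J$ does. They form a bounded polytope of dimension at most $k$, whose vertices are supported on forests. By Carathéodory's theorem, $J=\sum_{i=0}^k\theta_iJ_i$ is a convex combination of vertices.

The indices with $\theta_i\ge1/(2k+2)$ have total weight at least $1/2$. For one of them, the ratio $\kappa=J_i/w$, set to $0$ where $w=0$, therefore satisfies
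$$\kappa\le2k+2,\qquad\sum_ec_e\kappa_e\le2\,\mathrm{MK}_h(f,g).\tag{14}$$
Extend the support of $J_i$ to a spanning tree, and let $S$ consist of the midpoints of the other edges. The flow $\kappa w$ carries $f$ to $g$ on $X_S$.

By (8), it suffices to show that $\int\varphi_n\,dg-\int\varphi\,df\le18\,\mathrm{MK}_h(f,g)$ for every $\varphi\ge0$.

***An averaged potential.*** For a level $u\ge0$, let $G(u)$ be the set of times $s\in(2,n-2)$ for which no end $v$ satisfies
$$\varphi_{s+2}(v)\le u<\varphi_{s-2}(v).\tag{15}$$
By monotonicity in $s$, each of the $2k$ ends excludes a set of times of diameter at most $4$. Hence $|G(u)|\ge n-4-8k=4k+8=:N$. Put
$$\omega(s,u)=\frac{\mathbf 1_{G(u)}(s)}{|G(u)|},\qquad\Psi(z)=\int_2^{n-2}\int_0^{\varphi_s(z)}\omega(s,u)\,du\,ds.$$
Since $\int\omega(s,u)\,ds=1$ for every $u$, we have $\varphi_n\le\Psi\le\varphi_2$. For every geodesic of the plan, it follows that
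$$D_\gamma:=\big[\varphi(x_\gamma)-\Psi(x_\gamma)\big]+\big[\Psi(y_\gamma)-\varphi_n(y_\gamma)\big]\ge0.$$
Summing over the plan gives
$$\int\varphi_n\,dg-\int\varphi\,df=\int\Psi\,d(g-f)-\sum_\gamma m_\gamma D_\gamma.\tag{16}$$

The function $\Psi$ is Lipschitz on $X_S$. By change of variables and Fubini's theorem, $\Psi'(z)=\int\omega(s,\varphi_s(z))\,\partial_z\varphi_s(z)\,ds$ for almost every $z$. Fix $\gamma$ with $\ell=\ell_\gamma>0$. Using (7) with $v=\ell$, we obtain almost everywhere
$$N\ell\,|\Psi'(z)|\le(n-4)\,h(\ell)+W(z),\qquad W(z):=\int_{\{s\,:\,s\in G(\varphi_s(z))\}}|\partial_s\varphi_s(z)|\,ds.\tag{17}$$
We claim that, for almost every $z\in\gamma$,
$$\ell\,|\Psi'(z)|\le9\,h(\ell)+\frac{D_\gamma}{2k+2}.\tag{18}$$

***Geodesics that meet $S$.*** Following $\gamma$ from $z$, we reach an end $v$ with $d_S(z,v)\le\ell$. Let $s\in G(\varphi_s(z))$. Then (15) fails for $u=\varphi_s(z)$, so by (6) one of the following holds:
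$$\varphi_s(z)<\varphi_{s+2}(v)\le\varphi_{s+1}(z)+h(\ell),\qquad\text{or}\qquad\varphi_s(z)\ge\varphi_{s-2}(v)\ge\varphi_{s-1}(z)-h(\ell).$$
In the first case, the function $t\mapsto\varphi_t(z)$ decreases by at most $h(\ell)$ on $[s,s+1]$. In the second, it does so on $[s-1,s]$.

Consider the times of the first kind in a given interval of length $1$, and let $s_0$ be their infimum. They all lie in $[s_0,s_0+1]$, where by continuity the decrease is at most $h(\ell)$. So they contribute at most $h(\ell)$ to $W(z)$. The same holds for the second kind, using the supremum.

Hence $W(z)\le2(n-4)h(\ell)$. Since $n-4=12k+8\le3N$, inequality (17) gives $\ell|\Psi'(z)|\le9h(\ell)$.

***Geodesics that avoid $S$.*** Now $z$ is within distance $\ell$ of both $x_\gamma$ and $y_\gamma$ in $X_S$. Let $K=\ell\operatorname{ess\,sup}_\gamma|\Psi'|$, so that $\Psi(x_\gamma)-\Psi(y_\gamma)\le K$. By (6) and the definition of $\varphi_1$,
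$$W(z)\le\varphi_1(z)-\varphi_{n-1}(z)\le\varphi(x_\gamma)-\varphi_n(y_\gamma)+2h(\ell)\le D_\gamma+K+2h(\ell).$$
Then (17) gives $(N-1)K\le(n-2)h(\ell)+D_\gamma$, that is,
$$K\le\frac{(12k+10)\,h(\ell)+D_\gamma}{4k+7}.$$
This completes the proof of (18).

***Summation.*** Since $\kappa w$ carries $f$ to $g$ on $X_S$, inequalities (18) and (14) give
$$\int\Psi\,d(g-f)\le\sum_\gamma m_\gamma\int_\gamma\kappa\,|\Psi'|\,dz\le9\sum_ec_e\kappa_e+\sum_\gamma m_\gamma D_\gamma\le18\,\mathrm{MK}_h(f,g)+\sum_\gamma m_\gamma D_\gamma.$$
Together with (16), this proves (4). $\square$

## References

[BF26] J. Bigot and L. Fredes. Kantorovich distance via spanning trees: properties and algorithms. arXiv:2601.08396, 2026.

[BFMP26] M. Burger, A. Fazeny, G. Mordant and J.-F. Pietschmann. $p$-Wasserstein distances on networks and 3D to 1D convergence. arXiv:2601.14457, 2026.

[BGL01] S. Bobkov, I. Gentil and M. Ledoux. Hypercontractivity of Hamilton-Jacobi equations. *J. Math. Pures Appl.*, 80, 2001.

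[BM26] J. Bertrand and J. Ma. Wasserstein barycenters on metric graphs. arXiv:2604.17924, 2026.

[CM95] C. Cabrelli and U. Molter. The Kantorovich metric for probability measures on the circle. *J. Comput. Appl. Math.*, 57, 1995.

[CR26] F. Chung and S. J. Robertson. Optimal transport on graphs and stochastically evolving trees. arXiv:2608.14839, 2026.

[DRG09] J. Delon, J. Rabin and Y. Gousseau. Transportation distances on the circle and applications. arXiv:0906.5499, 2009.

[DSS10] J. Delon, J. Salomon and A. Sobolevski. Fast transport optimization for Monge costs on the circle. *SIAM J. Appl. Math.*, 70, 2010.

[DWZ+19] C. Dan, H. Wang, H. Zhang, Y. Zhou and P. Ravikumar. Optimal analysis of subset-selection based $\ell_p$ low-rank approximation. *NeurIPS*, 2019.

[GKMN19] S. Gupta, A. Khodabakhsh, H. Mortagy and E. Nikolova. Electrical flows over spanning trees. arXiv:1909.04759, 2019.

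[Led17] M. Ledoux. On optimal matching of Gaussian samples. *Zap. Nauchn. Sem. POMI*, 457, 2017.

[LP16] R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[MP19] L. Montrucchio and G. Pistone. Kantorovich distance on a finite metric space. arXiv:1905.07547, 2019.

[Pey18] R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localisation of Wasserstein distance. arXiv:1104.4631, version of 2018.

[Vil03] C. Villani. *Topics in Optimal Transportation*. American Mathematical Society, 2003.

[WPMK86] M. Werman, S. Peleg, R. Melter and T. Y. Kong. Bipartite graph matching for points on a line or a circle. *J. Algorithms*, 7, 1986.
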